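# Sharp matrix–vector complexity bounds for estimating the atom norms of a dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel coordinate descent (PCD) needs the norms of all the atoms of an $N\times K$ dictionary $\mathbf A$ that is available only through a fast transform and its adjoint. Elad, Matalon and Zibulevsky estimate them by applying $\mathbf A^T$ to white noise. We ask whether adaptive use of both $\mathbf A$ and $\mathbf A^T$ does better in the worst case. For $\varepsilon\le1$ and $\delta\le1/3$, estimating all squared norms within a factor $e^{\varepsilon}$, with failure probability $\delta$, takes $\Theta(\min\{N,K,\varepsilon^{-2}\log(K/\delta)\})$ products. Our main result gives the exact constant. As $N,K\to\infty$ and $\varepsilon\to0$, the optimal number of products is asymptotic to

$$\Big(\frac1N+\frac{\varepsilon^2}{4\log(K/\delta)}\Big)^{-1}$$

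whenever this quantity is $o(K)$, and non-adaptive orthonormal probing attains it. Both results persist for tight frames of redundancy at least five. For a fixed number $m\ge3$ of products, $N\ge\log^4K$ and $\delta=1/3$, the best distortion $e^{2\varepsilon}$ is of order $K^{2/m}\log K$. Finally, for nearly orthogonal dictionaries with sufficiently many rows, we determine the order of the cost and show that a good diagonal scaling takes $\Theta(\log K)$ products.

*Keywords:* Coordinate descent; Atom norms; Tight frames; Johnson–Lindenstrauss lemma; Adaptive queries; Lower bounds

## 1. Introduction

This paper studies the cost of estimating

$$\|\mathbf a_1\|^2,\dots,\|\mathbf a_K\|^2, \tag{1.1}$$

where the *atoms* $\mathbf a_j$ are the columns of a real $N\times K$ *dictionary* $\mathbf A$, and $\|\cdot\|$ is the Euclidean norm. The dictionary can be accessed only through the products $\mathbf x\mapsto\mathbf{Ax}$ and $\mathbf v\mapsto\mathbf A^T\mathbf v$.

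The task arises in several settings: (1) regularized least squares, where the PCD algorithm divides the $j$th step and threshold by $\|\mathbf a_j\|^2$ [7]; (2) Jacobi preconditioning of $\mathbf A^T\mathbf A$; and (3) sampling, since for $\mathbf{AA}^T=\mathbf I$ the numbers (1.1) are the leverage scores. In each case one wants a small *relative* error for *every* atom.

Elad, Matalon and Zibulevsky [7, Section 2.1] propose the estimates

$$y_j=\frac1m\sum_{k=1}^m(\mathbf A^T\mathbf v_k)(j)^2,\qquad \mathbf v_k\sim\mathcal N(0,\mathbf I)\ \text{independent}, \tag{1.2}$$

with a small $m$. We call this *Gaussian probing*. It is a Johnson–Lindenstrauss sketch [10], and it remains a standard method [8, Section 8.8]. It never applies $\mathbf A$ and never reacts to an answer, so it is natural to ask how much it wastes.

One might expect the waste to be large. For the *sum* of the numbers (1.1), adaptivity reduces the cost of accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ [13]. Sobczyk and Luisier [16] carried this idea over to (1.1). They obtained the improved rate for an aggregate error, and gains for individual norms when the spectrum decays.

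The lower bounds known to us concern narrower models or other error measures. Larsen and Nelson [11] treat embeddings, and Molinaro, Woodruff and Yaroslavtsev [14] treat non-adaptive sketches. Burr, Gao and Knoll [4] find the sharp constant $4$ for oblivious linear maps, when the estimate must be the norm of the sketch. Halikias, Hochstenbach and Townsend [9] prove an $\varepsilon^{-2}$ bound for adaptive estimation of the Frobenius norm from one side only. Adaptive lower bounds for the diagonal of a matrix are known for a Frobenius-type error [1] and for an additive error [12].

We allow arbitrary adaptive products on both sides and an arbitrary estimator. In the asymptotic regimes specified below, none of this freedom improves even the leading constant of random probing in the worst case. To our knowledge this is the first such result. The proofs start from the standard conditioning of Gaussian matrices on adaptive queries [3,15]. To this we add a random scale for each atom, and a leave-one-out deformation that spoils a single estimate without changing any answer.

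Section 2 defines the model and states the results for general dictionaries. Section 3 treats tight frames and nearly orthogonal dictionaries, and returns to PCD. Section 4 concludes. Each proof is outlined after its statement and given in full in the appendices.

## 2. Random probing

### 2.1. Formulation

An algorithm makes a bounded number of exact products with $\mathbf A$ or $\mathbf A^T$, and outputs $y_1,\dots,y_K$. The side and vector of each product, and the output, are arbitrary Borel functions of earlier answers and a random seed. The algorithm *succeeds* if

$$e^{-\varepsilon}\|\mathbf a_j\|^2\le y_j\le e^{\varepsilon}\|\mathbf a_j\|^2,\qquad j=1,\dots,K. \tag{2.1}$$

It is *$(\varepsilon,\delta)$-accurate* if it succeeds with probability at least $1-\delta$ for every $\mathbf A$. Let $Q=Q(N,K,\varepsilon,\delta)$ be the least total number of products that such an algorithm needs. Logarithms are natural, and we write

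$$L=\log\frac K\delta,\qquad M=\Big(\frac1N+\frac{\varepsilon^2}{4L}\Big)^{-1},\qquad\text{so that}\qquad \frac{M}{1-M/N}=\frac{4L}{\varepsilon^2}. \tag{2.2}$$

The following upper bounds are classical. Reading the whole dictionary gives $Q\le\min\{N,K\}$. In (1.2), the ratio $y_j/\|\mathbf a_j\|^2$ has the law of $\chi^2_m/m$, and the Chernoff bound gives

$$\Pr\{|\log(\chi_m^2/m)|>\varepsilon\}\le2e^{-m\varepsilon^2/6},\qquad 0<\varepsilon\le1. \tag{2.3}$$

*Orthonormal probing* uses a uniformly random $N\times m$ matrix $\mathbf V$ with orthonormal columns, and returns $y_j=(N/m)\|\mathbf V^T\mathbf a_j\|^2$. Put $g=m/N<1$. By [5, Lemma 2.2], if $ge^u<1$, the probability that $\log(y_j/\|\mathbf a_j\|^2)$ lies beyond $u$ (above $u>0$, or below $u<0$) is at most $e^{-N\Psi(u)/2}$, where

$$\Psi(u)=-gu+(1-g)\log\frac{1-g}{1-ge^u}.$$

Here $\Psi(0)=\Psi'(0)=0$ and $\Psi''(u)=g(1-g)e^u/(1-ge^u)^2$. Hence, if $\varepsilon\to0$ and $g$ stays away from $1$, the probability of failure is at most

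$$2K\exp\Big(-(1-o(1))\frac{\varepsilon^2m}{4(1-m/N)}\Big). \tag{2.4}$$

### 2.2. Optimality

**Theorem 2.1.** *For all $N,K\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/3$,*

$$Q=\Theta\big(\min\{N,\ K,\ \varepsilon^{-2}\log(K/\delta)\}\big),$$

*with absolute implied constants.*

**Theorem 2.2.** *Let $N,K\to\infty$ and $\varepsilon\to0$, with $\delta\in(0,1/3]$ varying arbitrarily. Then:*

(a) *Orthonormal probing is $(\varepsilon,\delta)$-accurate with $(1+o(1))M$ products.*

(b) *Every $(\varepsilon,\delta)$-accurate algorithm that uses $o(K)$ products with $\mathbf A$ needs at least $(1-o(1))M$ products with $\mathbf A^T$.*

*In particular, if $M=o(K)$, then $Q=(1+o(1))M$.*

**Proof.** The upper bounds follow from Section 2.1. For the lower bounds we draw Gaussian atoms with independent random scales. Given all the answers, we stretch the unseen part of one atom and move the other atoms slightly, so that the answers remain the same. For a fixed fraction of the atoms, we bound the curvature of the conditional log-density along this deformation. The bound compares the probability that this atom alone is badly estimated with the probability of success. These single-atom failures are disjoint events, and adding their probabilities produces the factor $K$. The details are in Appendix A. □

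Part (b) does not charge for the products with $\mathbf A$, which may far outnumber those with $\mathbf A^T$. Some restriction on them is necessary, since $K$ of them reveal the dictionary. The condition $M=o(K)$ is automatic when the redundancy $K/N$ tends to infinity.

### 2.3. A few realizations

For small budgets the tolerance need not be small, and a direct comparison is more informative.

**Theorem 2.3.** *Fix $\zeta\in(0,1)$ and $\delta\in(0,1/3]$, and let $K\to\infty$ with*

$$N\ge\log^4K,\qquad 1\le m\le\log^2K,\qquad e^{2\varepsilon}\le K^{1-\zeta}.$$

*Suppose that some algorithm with $m$ products is $(\varepsilon,\delta)$-accurate. Then Gaussian probing with the same $m$, multiplied by a suitable deterministic factor, is*

$$\Big(\varepsilon+\frac1{\log K},\ \frac{\delta}{1-\delta}+o(1)\Big)\text{-accurate}.$$

**Proof.** For almost all atoms of the random dictionary, the conditional law of the scale is proportional, up to $1+o(1)$ on a long interval, to the law obtained from $m$ Gaussian probes. Adding disjoint single-atom failures then reverses the union bound. See Appendix B. □

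As an example, fix $m\ge3$ and $\delta=1/3$, and let $N\ge\log^4K$. The lower and upper quantiles of $\chi^2_m$ at tail probability $\Theta(1/K)$ have orders $K^{-2/m}$ and $\log K$. The union bound shows that their ratio is an attainable distortion. Theorem 2.3 with $\zeta=1/4$ gives the converse. The least distortion attainable with $m$ products is therefore

$$e^{2\varepsilon}=\Theta_m\big(K^{2/m}\log K\big). \tag{2.5}$$

## 3. Structured dictionaries

### 3.1. Tight frames

Many dictionaries satisfy $\mathbf{AA}^T=\mathbf I$, so their singular values are known in advance. This knowledge does not change the bounds.

**Theorem 3.1.** *Let $K\ge5N$, and require accuracy only for dictionaries with $\mathbf{AA}^T=\mathbf I$. Then Theorem 2.1 remains valid. So does the relation $Q=(1+o(1))M$, under the assumptions of Theorem 2.2 and $M=o(K)$.*

**Proof.** We shrink the random dictionary and complete it to a tight frame by a randomly rotated block. Each product with the frame can be simulated, with arbitrarily small error in distribution, by at most one product of each kind with the original dictionary. See Appendix C. □

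### 3.2. Nearly orthogonal dictionaries

Let $\mathbf D_{\mathbf A}=\operatorname{diag}\{\mathbf A^T\mathbf A\}$. For $0<\xi\le1/2$, let $\mathcal C_\xi$ be the class of dictionaries with nonzero atoms and

$$\|\mathbf D_{\mathbf A}^{-1/2}\mathbf A^T\mathbf A\mathbf D_{\mathbf A}^{-1/2}-\mathbf I\|\le\xi. \tag{3.1}$$

Here products with $\mathbf A$ become useful.

**Theorem 3.2.** *Let $K\ge2$ and $N\ge400K/\xi^2$, and require success with probability at least $2/3$ on $\mathcal C_\xi$.*

(a) *For $0<\varepsilon\le\xi$, achieving (2.1) takes $\Theta(\min\{K,(\xi/\varepsilon)^2\log K\})$ products.*

(b) *For fixed $B\ge3$, finding a positive diagonal $\mathbf\Lambda$ for which $\mathbf\Lambda^{-1/2}\mathbf A^T\mathbf A\mathbf\Lambda^{-1/2}$ has condition number at most $e^{B\xi}$ takes $\Theta_B(\log K)$ products.*

**Proof.** For the upper bounds we normalize roughly by (1.2), and then apply the diagonal estimator of [2]. The lower bounds use the inequality of Appendix A with a tall Gaussian matrix. See Appendix D. □

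### 3.3. Relation to PCD

On a quadratic with Hessian $2\mathbf A^T\mathbf A$, PCD is steepest descent with Jacobi scaling [7, Section 2.4]. Its worst-case contraction factor is $((\kappa-1)/(\kappa+1))^2$, where $\kappa$ is the scaled condition number. On $\mathcal C_\xi$, the exact norms give a factor at most $\xi^2$, and the scaling in Theorem 3.2(b) gives at most $(B\xi/2)^2$.

Taking $\xi=1/2$ shows that no dimension-independent number of products yields a dimension-independent bound on $\kappa$, even though the exact norms would give $\kappa\le3$. This statement concerns the construction of a fixed scaling. It is not a lower bound for solving the least squares problem by other means.

## 4. Conclusion

Adaptivity gives a quadratic saving for the sum of the squared atom norms. For the individual norms, with $\varepsilon\le1$, it saves at most a constant factor over probing or reading the dictionary in the worst case. At high accuracy and in large dimensions, with a budget of $o(K)$ products, it does not change the leading constant of orthonormal probing. The sharp constant for budgets proportional to $K$ remains open, as does Theorem 3.2 for nearly square dictionaries.

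## Appendix A. Proofs of Theorems 2.1 and 2.2

Fix $n\le N$ and $\lambda>0$. Let $\theta_1,\dots,\theta_K$ be independent with density $\pi(\theta)=\frac\lambda2e^{-\lambda|\theta|}$, and put $d_j=e^{\theta_j}$ and $\mathbf D=\operatorname{diag}(d_j)$. Let $\mathbf G=[\mathbf g_1,\dots,\mathbf g_K]$ be an independent $n\times K$ standard Gaussian matrix. Our random dictionary is

$$\mathbf A=\mathbf G\mathbf D^{1/2}, \tag{A.1}$$

padded with $N-n$ zero rows, which we ignore.

Consider an algorithm that fails on (A.1) with probability at most $\delta$. Suppose it uses at most $p$ products with $\mathbf A^T$ and $q$ with $\mathbf A$, where $1\le p<n$ and $0\le q<K$. By fixing the seed we may assume that it is deterministic. By dropping redundant queries and appending others, we may assume that it makes exactly $p$ and $q$ linearly independent queries on the two sides. We may also assume that all $y_j>0$.

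Let $T$ be the transcript of queries and answers. Let the columns of $\mathbf V$ be an orthonormal basis of the span of the queries to $\mathbf A^T$, and let the columns of $\mathbf X$ be the queries to $\mathbf A$. Put $\mathbf\Pi=\mathbf I-\mathbf{VV}^T$, let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf D^{1/2}\mathbf X$, and write $\ell_j=P_{jj}$. Thus $\sum_j\ell_j=q$.

**Lemma 1.** (a) *Given $T$, the pair $(\boldsymbol\theta,\mathbf A)$ has density proportional to its prior density on $\mathbb R^K\times\mathcal A_T$, where $\mathcal A_T$ is the affine space of matrices consistent with $T$.*

(b) *$\|\mathbf V^T\mathbf G\|_F^2$ is bounded by a $\chi^2$ variable with at most $pK+qn$ degrees of freedom, and $E\|\mathbf{\Pi GP}\|_F^2\le nq$.*

**Proof.** Given the earlier answers, the next query is a fixed linear map. By Fubini's theorem, conditioning a density on an affine space on the value of such a map restricts it to a level set. Part (a) follows by induction.

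Now condition on $\boldsymbol\theta$. By (a), at every stage the unexplored block $\mathbf{\Pi G}(\mathbf I-\mathbf P)$, formed with the current projectors, is conditionally standard Gaussian. Each query thus reveals fresh independent normal coordinates. At the end, $\|\mathbf G-\mathbf{\Pi G}(\mathbf I-\mathbf P)\|_F^2$ is $\chi^2$ with $pK+qn-pq$ degrees of freedom, and it dominates $\|\mathbf V^T\mathbf G\|_F^2$.

Finally, let $\mathbf u_1,\dots,\mathbf u_q$ be the Gram–Schmidt vectors of $\mathbf D^{1/2}\mathbf X$, and let $\mathbf\Pi_k$ be the left projector at the time of the $k$th query to $\mathbf A$. Then $\|\mathbf{\Pi GP}\|_F^2\le\sum_k\|\mathbf\Pi_k\mathbf{Gu}_k\|^2$, and each term has mean at most $n$. □

Fix $j$, and work on the event $\ell_j<1$. This event says that $\mathbf e_j$ is not in the range of $\mathbf X$, so it is determined by $T$. Let $\mathbf c$ be the unique minimizer in

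$$\tau=\min\Big\{\sum_{i\ne j}c_i^2/d_i:\ \mathbf X^T\mathbf c=0,\ c_j=1\Big\}.$$

Both $\mathbf c$ and $\tau$ depend only on $T$ and $\boldsymbol\theta_{-j}=(\theta_i)_{i\neq j}$. Define

$$s=\|\mathbf V^T\mathbf a_j\|^2,\qquad \mathbf b=\mathbf{\Pi a}_j,\qquad \mathbf Z=\mathbf A-\mathbf{bc}^T,\qquad \mathbf h=-\sum_{i\ne j}\frac{c_i}{d_i}\mathbf{\Pi z}_i,$$

where $\mathbf z_i$ are the columns of $\mathbf Z$.

**Lemma 2.** *Given $(T,\boldsymbol\theta_{-j},\mathbf Z)$, the density of $(\theta_j,\mathbf b)$ on $\mathbb R\times\operatorname{range}\mathbf\Pi$ is proportional to*

$$\pi(\theta)\exp\Big(-\frac{n\theta}2-\frac{s+\|\mathbf b\|^2}{2e^{\theta}}+\mathbf h^T\mathbf b-\frac\tau2\|\mathbf b\|^2\Big). \tag{A.2}$$

*Moreover, for $i\ne j$,*

$$c_i=-\sqrt{\frac{d_i}{d_j}}\frac{P_{ij}}{1-\ell_j},\qquad \tau=\frac{\ell_j}{d_j(1-\ell_j)},\qquad \mathbf h=\frac{\mathbf{\Pi GPe}_j}{\sqrt{d_j}\,(1-\ell_j)}. \tag{A.3}$$

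**Proof.** Since $\mathbf V^T\mathbf b=0$ and $\mathbf c^T\mathbf X=0$, the map $\mathbf A\mapsto(\mathbf Z,\mathbf b)$ is an affine bijection from $\mathcal A_T$ onto $\{\mathbf Z\in\mathcal A_T:\mathbf{\Pi z}_j=0\}\times\operatorname{range}\mathbf\Pi$. Substituting $\mathbf a_i=\mathbf z_i+c_i\mathbf b$ in the prior density gives (A.2).

The vector $\mathbf D^{-1/2}\mathbf c$ is the shortest vector in $\ker\mathbf P$ whose $j$th entry is $d_j^{-1/2}$. It therefore equals $d_j^{-1/2}(\mathbf I-\mathbf P)\mathbf e_j/(1-\ell_j)$. This gives $c_i$, and $\sum_{i\ne j}P_{ij}^2=\ell_j-\ell_j^2$ gives $\tau$. Substituting both in $\mathbf h=\tau\mathbf b-\sum_{i\ne j}c_i\mathbf{\Pi a}_i/d_i$ gives the last formula. □

The next inequality is the core of the argument.

**Lemma 3.** *For every $\eta\in(0,1/10]$ there is a constant $C=C(\eta)$ with the following property. Let $\lambda=1$, $n,K\ge C$, $q\le K/C$, $0<\varepsilon\le1/\eta$ and $\delta\le1/2$. Suppose that*

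$$\gamma:=e^{3\varepsilon+4\eta}\Big(\frac pn+\frac qK\Big)\le1-\eta.$$

*Then $\log(K/\delta)\le C+\mathcal E$, where*

$$\mathcal E=\frac{e^{6\varepsilon+4\eta}\,\varepsilon^2}{8(1-\gamma)}\Big[2n\gamma+\frac{n\gamma-p}{1-\gamma}+\frac{32nq}{\eta K}\Big]. \tag{A.4}$$

**Proof.** *Step 1: many atoms are good.* Call $j$ *good* if $\ell_j<1$ and its associated quantities satisfy

$$\frac{s}{\|\mathbf a_j\|^2}\le e^{-3\varepsilon}\gamma,\qquad \tau\|\mathbf a_j\|^2\le\frac{32nq}{\eta K},\qquad \max_{i\ne j}\frac{c_i^2\|\mathbf a_j\|^2}{\|\mathbf a_i\|^2}\le\frac{512}\eta\sqrt{\frac qK}. \tag{A.5}$$

Consider the following three events:

- $\sum_j\|\mathbf V^T\mathbf g_j\|^2\le(1+\eta)(pK+qn)$;
- at most $\eta K/8$ indices have $|\|\mathbf g_j\|^2-n|>\eta n$;
- $\sum_i\|\mathbf g_i\|^{-4}\le64K/n^2$.

By Lemma 1 and the inequalities of Chebyshev and Markov, they fail with probabilities at most $2/(\eta^2K)$, $16/(\eta^3n)$ and $1/16$. The last bound uses $E\|\mathbf g_i\|^{-4}=1/((n-2)(n-4))\le4/n^2$. For large $C$, all three hold with probability at least $3/4$. Assume that they do.

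Put $\mu_j=\sum_iP_{ij}^2/\|\mathbf g_i\|^2$. The Cauchy–Schwarz inequality gives

$$\sum_j\mu_j=\sum_i\frac{\ell_i}{\|\mathbf g_i\|^2}\le\frac{8\sqrt{qK}}n.$$

By the first event, at least $\eta K/2$ indices satisfy $\|\mathbf V^T\mathbf g_j\|^2\le(1+\eta)^2(p+qn/K)$. Each of the requirements

$$|\|\mathbf g_j\|^2-n|\le\eta n,\qquad \ell_j\le\frac{8q}{\eta K},\qquad \mu_j\le\frac{64}{\eta n}\sqrt{\frac qK}$$

removes at most $\eta K/8$ of them. The remaining indices have $\ell_j\le1/2$ for large $C$. They are good, by (A.3) and $(1+\eta)^2/(1-\eta)\le e^{4\eta}$.

Let $S_j$ be the event that the algorithm succeeds and $j$ is good. With probability at least $1/4$, it succeeds and at least $\eta K/8$ indices are good. Hence

$$\sum_j\Pr(S_j)\ge\eta K/32. \tag{A.6}$$

*Step 2: a deformation that preserves the transcript.* Write $\mathbf b=r\boldsymbol\omega$ with $r>0$ and $\|\boldsymbol\omega\|=1$. Condition on $\mathcal F_j=(T,\boldsymbol\theta_{-j},\mathbf Z,\boldsymbol\omega)$. Then $\mathbf A=\mathbf Z+r\boldsymbol\omega\mathbf c^T$, and the output does not depend on $r$. Put $t(r)=\log(s+r^2)=\log\|\mathbf a_j\|^2$.

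The prior density of $\log\|\mathbf a_j\|^2$ is a mixture of translates of $\pi$, so it equals $e^\psi$ with $\psi$ 1-Lipschitz. By rotational symmetry, the prior density of $\mathbf a_j$ is proportional to $\|\mathbf a\|^{-n}e^{\psi(\log\|\mathbf a\|^2)}$. Integrating out $\theta_j$ in (A.2), we find that $r$ has conditional density proportional to $e^{\psi(t(r))}f(r)$, where

$$f(r)=r^{n-p-1}(s+r^2)^{-n/2}\exp\big(r\,\mathbf h^T\boldsymbol\omega-\tau r^2/2\big).$$

With $u=se^{-t}$, differentiation gives

$$t'=2\sqrt{1-u}\,e^{-t/2},\qquad -(\log f)''\le e^{-t}\Big[2nu+\frac{nu-p}{1-u}\Big]+\tau. \tag{A.7}$$

The bracket is increasing in $u$, and $\mathbf h$ has disappeared.

Suppose that some value $r_0$ gives an outcome in $S_j$; otherwise $\Pr(S_j\mid\mathcal F_j)=0$. Put $\alpha=e^{t(r_0)/2}$, and define

$$I=\{r:|t(r)-\log y_j|\le\varepsilon\},\qquad W=\{r:|t(r)-\log y_j|\le(1+2\eta)\varepsilon\}.$$

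Let $W_-$ and $W_+$ be the two end pieces of $W$ on which $|t(r)-\log y_j|>(1+\eta)\varepsilon$.

Every value of $t$ allowed in the definition of $W$ is within $3\varepsilon$ of $t(r_0)$. By (A.5) it has $se^{-t}\le\gamma<1$, so it is attained by some $r>0$. From (A.7),

$$|W|\le\frac{e^{2\eta+3\varepsilon/2}\,\varepsilon\alpha}{\sqrt{1-\gamma}},\qquad |W_\pm|\ge\tfrac12e^{-3\varepsilon/2}\eta\varepsilon\alpha. \tag{A.8}$$

Also $-(\log f)''\le J$ on $W$, where $J$ is $e^{3\varepsilon}\alpha^{-2}$ times the bracket in (A.4). In particular, $J|W|^2/8\le\mathcal E$.

*Step 3: the end pieces carry mass.* The function $\log f+Jr^2/2$ is convex on $W$. Therefore, for $r\in I$ and $r_\pm\in W_\pm$,

$$f(r)\le e^{J(r-r_-)(r_+-r)/2}\max\{f(r_-),f(r_+)\}\le e^{\mathcal E}\max\{f(r_-),f(r_+)\}.$$

It follows that $f\ge e^{-\mathcal E}\sup_If$ throughout at least one of $W_\pm$. The function $\psi\circ t$ varies by at most $3\varepsilon$ on $W$. Using (A.8), $\varepsilon\le1/\eta$ and $1-\gamma\ge\eta$, we obtain

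$$\Pr(r\in W_-\cup W_+\mid\mathcal F_j)\ge c_\eta e^{-\mathcal E}\Pr(r\in I\mid\mathcal F_j)\ge c_\eta e^{-\mathcal E}\Pr(S_j\mid\mathcal F_j), \tag{A.9}$$

where $c_\eta>0$ depends only on $\eta$.

*Step 4: only one estimate is spoiled.* As $r$ moves from $r_0$ within $W$, atom $i\ne j$ moves by at most $|c_i||W|$. By (A.5) and (A.8), this is at most $O_\eta((q/K)^{1/4})\,\varepsilon$ times its norm at $r_0$. For large $C$ this relative change is at most $\eta\varepsilon/4\le1/4$. Thus $\log\|\mathbf a_i\|^2$ changes by at most $\eta\varepsilon$.

Consequently, $r\in W_-\cup W_+$ implies the event

$$F_j=\big\{j\text{ is the unique index }i\text{ with }|\log(y_i/\|\mathbf a_i\|^2)|>(1+\eta)\varepsilon\big\}.$$

These events are disjoint, and each implies failure. By (A.9) and (A.6),

$$\delta\ge\sum_j\Pr(F_j)\ge c_\eta e^{-\mathcal E}\,\eta K/32.$$

Taking logarithms proves the lemma. □

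**Proof of Theorem 2.1.** The upper bound follows from $Q\le\min\{N,K\}$, (2.3) and the union bound.

Clearly $Q\ge1$. Take $\eta=1/10$, $p=q=Q$ and $n=C_1Q$, with a large absolute integer $C_1\ge e^{2C}$. If $\min\{N,K\}<C_1Q$, there is nothing to prove. Otherwise $\gamma\le1/2$, and Lemma 3 gives $L\le C+O(\varepsilon^2Q)$. Since $L\ge\log K\ge2C$, we get $Q=\Omega(L/\varepsilon^2)$. □

**Proof of Theorem 2.2.** Note that $L,M\to\infty$. Fix $\zeta\in(0,1/2)$.

For (a), let $m=\lceil(1+\zeta)M\rceil$. If $m\ge(1-\zeta)N$, use $N\le m/(1-\zeta)$ probes, which give the exact norms. Otherwise (2.2) and (2.4) bound the failure probability by $2Ke^{-(1+\zeta-o(1))L}$, which is eventually below $\delta$. Since $\zeta$ is arbitrary, (a) follows.

For (b), suppose that $p=\lfloor(1-\zeta)M\rfloor$ and $q=o(K)$ suffice along a subsequence. Choose an integer $H>1/\zeta$ and put $n=\min\{N,Hp\}$. Along a further subsequence, $p/n\to\gamma_*\in[1/H,1-\zeta]$.

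For each sufficiently small fixed $\eta$, Lemma 3 eventually applies, and $\gamma\to e^{4\eta}\gamma_*$. As $L\to\infty$, it gives $L\le(1+o(1))\mathcal E$. Dividing by $\varepsilon^2n$, taking the upper limit and then letting $\eta\to0$ yields

$$\limsup\frac{L}{\varepsilon^2n}\le\frac{\gamma_*}{4(1-\gamma_*)}.$$

Since $1-p/n\ge(1-1/H)(1-M/N)$, it follows that

$$\frac{4L}{\varepsilon^2}\le(1+o(1))\frac p{1-p/n}\le(1+o(1))\,\frac{1-\zeta}{1-1/H}\cdot\frac M{1-M/N}.$$

This contradicts (2.2). Finally, if $M=o(K)$, then by (a) an optimal algorithm makes $o(K)$ products in all, and (b) applies to it. □

## Appendix B. Proof of Theorem 2.3

Use (A.1) with $n=\lceil\log^4K\rceil$, $\lambda=\log^{-2}K$ and $p=q=m$. Put $\varepsilon'=\varepsilon+1/\log K$ and

$$\beta=\min_{x\in\mathbb R}\Pr\{|\log\chi^2_m-x|>\varepsilon'\}.$$

By the union bound, it suffices to show that $K\beta\le\delta/(1-\delta)+o(1)$.

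Let $I_j$ be the interval with center $\log(y_j/n)$ and radius $\varepsilon'$. Let $S$ be the event that $\theta_j\in I_j$ for all $j$, and let $F_j$ now be the event that this fails at $j$ and at no other index. By (2.3), all $|\log(\|\mathbf g_j\|^2/n)|$ are at most $1/\log K$ with probability $1-o(1)$. Hence

$$\Pr(S)\ge1-\delta-o(1),\qquad \sum_j\Pr(F_j)\le\delta+o(1). \tag{B.1}$$

In this appendix, call $j$ *good* if $\ell_j<1$ and $d_j(n\tau+\|\mathbf h\|^2)\le K^{\zeta/3-1}$. By (A.3), this holds whenever

$$n\ell_j+\|\mathbf{\Pi GPe}_j\|^2\le\tfrac14K^{\zeta/3-1}.$$

By Lemma 1, the sum over $j$ of the left side has mean at most $2nm$. The expected number of indices that are not good is therefore $o(K)$. With $S_j=S\cap\{j\text{ is good}\}$, we get

$$\sum_j\Pr(S_j)\ge(1-\delta-o(1))K. \tag{B.2}$$

Condition on $(T,\boldsymbol\theta_{-j},\mathbf Z)$, and suppose that $S_j$ has positive conditional probability. All the other $\theta_i$ then lie in their intervals. We have $s>0$ almost surely, because the $j$th entry of the first product with $\mathbf A^T$ is conditionally a nondegenerate Gaussian. Integrating out $\mathbf b$ in (A.2) shows that $\theta_j$ has density proportional to

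$$e^{-m\theta/2-se^{-\theta}/2}\cdot\pi(\theta)\,(1+\tau e^\theta)^{-(n-m)/2}\exp\frac{\|\mathbf h\|^2e^\theta}{2(1+\tau e^\theta)}. \tag{B.3}$$

After normalization, the first factor is the density of $\log s-\log\chi^2_m$. Call this law $\nu$; its density is log-concave.

Extend $I_j$ by $R=(\zeta/3)\log K$ on each side, obtaining an interval $W$. For large $K$ we have $|W|\le\log K$, so $\pi$ is constant on $W$ up to a factor $1+o(1)$. Since $j$ is good for some $\theta_j\in I_j$, we also have $e^\theta(n\tau+\|\mathbf h\|^2)\le2K^{-\zeta/3}$ on $W$. Thus (B.3) is proportional to the density of $\nu$ on $W$, up to a uniform factor $1+o(1)$.

We claim that

$$\frac{\nu(W\setminus I_j)}{\nu(I_j)}\ge(1-o(1))\min\{\beta,K^{-1/2}\}. \tag{B.4}$$

We may suppose that the ratio is below $K^{-1/2}$. The density of $\nu$ is at least $\nu(I_j)/\log K$ somewhere in $I_j$. It is at most $2K^{-1/2}\nu(I_j)/R$ at some point within $R/2$ to the right of $I_j$. By concavity, beyond that point the log-density has slope at most $-1/3$ for large $K$. Hence the mass to the right of $W$ is at most $e^{-R/6}$ times the mass to the right of $I_j$. The same holds on the left, so

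$$\nu(W\setminus I_j)\ge(1-e^{-R/6})\,\nu(\mathbb R\setminus I_j)\ge(1-o(1))\beta.$$

This proves (B.4).

It follows that $\Pr(F_j)\ge(1-o(1))\min\{\beta,K^{-1/2}\}\Pr(S_j)$. Summing over $j$ and using (B.1) and (B.2) gives

$$\min\{K\beta,\sqrt K\}\le\frac\delta{1-\delta}+o(1).$$

For large $K$ the minimum must be $K\beta$. □

## Appendix C. Proof of Theorem 3.1

Only the lower bounds need proof. Consider an accurate algorithm for tight frames that uses $m$ products, where $1\le m\le N$. Put $K'=2N+1$ and $K_0=K-K'\ge2K/5$. Let $\mathbf A$ be an $N\times K_0$ dictionary drawn as in (A.1). For small $\sigma>0$, define

$$\mathbf F=[\sigma\mathbf A,\ \mathbf B],\qquad \mathbf B=(\mathbf I-\sigma^2\mathbf{AA}^T)^{1/2}\mathbf O,$$

where $\mathbf O$ is an independent, uniformly random $N\times K'$ matrix with orthonormal rows. We work on the event $\sigma\|\mathbf A\|\le1/2$, whose probability tends to $1$ as $\sigma\to0$. Then $\mathbf{FF}^T=\mathbf I$. To run the algorithm on $\mathbf F$, we must simulate the products with $\mathbf B$.

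At a given stage, let the orthonormal columns of $\mathbf U$ span all earlier queries to $\mathbf B$ and all earlier answers of $\mathbf B^T$. The simulation keeps track of $\mathbf U$ and $\mathbf Y=\mathbf{BU}$. The history is unchanged if $\mathbf B$ is multiplied on the right by an orthogonal matrix that fixes $\mathbf U$. Therefore, given $\mathbf A$ and the history, $\mathbf B_\perp=\mathbf B(\mathbf I-\mathbf{UU}^T)$ is uniformly distributed among the matrices satisfying

$$\mathbf B_\perp\mathbf U=0,\qquad \mathbf B_\perp\mathbf B_\perp^T=\mathbf R:=\mathbf I-\sigma^2\mathbf{AA}^T-\mathbf{YY}^T.$$

*A query $\mathbf B^T\mathbf v$.* The answer is $\mathbf{UY}^T\mathbf v+(\mathbf v^T\mathbf{Rv})^{1/2}\mathbf u$, where $\mathbf u$ is a uniform unit vector orthogonal to $\mathbf U$. If the second term is nonzero, the new column of $\mathbf Y$ is $\mathbf{Rv}/(\mathbf v^T\mathbf{Rv})^{1/2}$. This can be simulated exactly from $\mathbf A^T\mathbf v$ and $\mathbf A(\mathbf A^T\mathbf v)$.

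*A query $\mathbf{Bu}$.* We may assume that $\mathbf u$ is a unit vector orthogonal to $\mathbf U$. The answer has the law of $\mathbf R^{1/2}\mathbf w$, where $\mathbf w$ consists of the first $N$ coordinates of a uniform unit vector in dimension $K'-\operatorname{rank}\mathbf U>N$. Let $\mathbf\Pi$ project onto the orthogonal complement of the earlier queries to $\mathbf B^T$. The simulation replaces $\mathbf R$ by the known matrix

$$\mathbf R_0=\mathbf\Pi(\mathbf I-\mathbf{YY}^T)\mathbf\Pi=\mathbf R+\sigma^2\mathbf{\Pi AA}^T\mathbf\Pi.$$

It stops with an arbitrary output if any step is undefined.

We now control this replacement. Initially $\mathbf R\succeq\frac34\mathbf I$. A query of the first kind adds $\mathbf v$ to the kernel of $\mathbf R$ and, by interlacing, does not decrease the smallest nonzero eigenvalue. A query of the second kind replaces $\mathbf R$ by $\mathbf R^{1/2}(\mathbf I-\mathbf{ww}^T)\mathbf R^{1/2}$. This preserves the range and multiplies that eigenvalue by at least $1-\|\mathbf w\|^2>0$. Hence $\mathbf R$ always has the same range as $\mathbf\Pi$. Its nonzero eigenvalues are bounded away from zero in probability, uniformly in $\sigma$.

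Thus $\mathbf R^{-1/2}\mathbf R_0^{1/2}\to\mathbf I$ on that range, in probability, as $\sigma\to0$. The vector $\mathbf{\Pi w}$ has one of finitely many radial densities there, and linear changes of variables act continuously on $L^1$. So the total variation distance between the true and simulated answers tends to zero in probability. Coupling the $m$ answers successively, the two runs agree with probability tending to $1$.

Choose $\sigma$ small, and divide the first $K_0$ outputs by $\sigma^2$. We obtain an algorithm for (A.1) with at most $m$ products of each kind and failure probability at most $\delta'=3\delta/2\le1/2$. The lower bounds of Appendix A used nothing more. Finally,

$$\max\{L/2,\ L-\log4\}\le\log(K_0/\delta')\le L,$$

so both conclusions carry over. □

## Appendix D. Proof of Theorem 3.2

*Upper bounds.* By (2.3), $O(\log K)$ Gaussian probes give a diagonal matrix $\widetilde{\mathbf D}$ within a factor $2$ of $\mathbf D_{\mathbf A}$, with probability at least $5/6$. Put $\mathbf H=\widetilde{\mathbf D}^{-1/2}\mathbf A^T\mathbf A\widetilde{\mathbf D}^{-1/2}$. Then $H_{jj}\ge1/2$, and (3.1) gives $\sum_{i\ne j}H_{ji}^2\le4\xi^2$.

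As in [2], average the quantities

$$x_j(\mathbf{Hx})_j=H_{jj}+\sum_{i\ne j}H_{ji}x_ix_j$$

over $k$ independent random sign vectors $\mathbf x$. This costs $2k$ products. By Hoeffding's inequality, the error exceeds $\varepsilon/4$ with probability at most $2\exp(-k\varepsilon^2/(128\xi^2))$. With $k=O((\xi/\varepsilon)^2\log K)$, all relative errors are at most $\varepsilon/2$ with probability at least $5/6$. Multiplying back by $\widetilde{\mathbf D}$ gives (2.1). Alternatively, $K$ products read the dictionary.

For (b), take $\varepsilon=\xi/3$ and $\mathbf\Lambda=\operatorname{diag}(y_j)$. The condition number is at most $e^{2\xi/3}(1+\xi)/(1-\xi)\le e^{3\xi}$.

*Lower bounds.* Take $n=\lceil400K/\xi^2\rceil$ in (A.1). With probability at least $1-2e^{-K/2}$, all singular values of $\mathbf G$ lie in $[\sqrt n-2\sqrt K,\sqrt n+2\sqrt K]$ [6, Theorem II.13]. Its column norms then lie in the same interval. The eigenvalues of the normalized Gram matrix are thus between the two numbers $((1+\xi/10)/(1-\xi/10))^{\pm2}$, and $\mathbf A\in\mathcal C_\xi$. For large $K$, an algorithm for this class therefore fails on (A.1) with probability at most $1/2$.

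Suppose it achieves (2.1) with $m\ge1$ products and $\varepsilon\le B\xi$, where $B\ge1$ is fixed. Take $\eta=\min\{1/10,2/B\}$ and $p=q=m$. For a large constant $C_1=C_1(B)$, either $m>K/C_1$, or $K\ge C_1$ and Lemma 3 applies with $\gamma=O_B(m/K)\le1/2$. In the latter case,

$$\log(2K)\le C+O_B(\varepsilon^2nm/K)=C+O_B(\varepsilon^2m/\xi^2).$$

Choosing $C_1\ge e^{2C}$, we obtain in both cases

$$m=\Omega_B\big(\min\{K,(\xi/\varepsilon)^2\log K\}\big). \tag{D.1}$$

With $B=1$ this proves (a).

For (b), the diagonal entries $\|\mathbf a_j\|^2/\Lambda_{jj}$ of the scaled matrix lie between its extreme eigenvalues, so they differ by factors of at most $e^{B\xi}$. One further product, $\mathbf{Ae}_1$, gives the estimates $y_j=\Lambda_{jj}\|\mathbf a_1\|^2/\Lambda_{11}$, which satisfy (2.1) with $\varepsilon=B\xi$. At least one product is needed to find $\mathbf\Lambda$ when $K\ge2$, so the extra product at most doubles the count. The claim now follows from (D.1). □

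## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, Fixed-sparsity matrix approximation from matrix-vector products, SIAM J. Matrix Anal. Appl. (2026).

[2] C. Bekas, E. Kokiopoulou, Y. Saad, An estimator for the diagonal of a matrix, Appl. Numer. Math. 57 (2007) 1214–1229.

[3] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, in: Conference on Learning Theory, 2020.

[4] M. Burr, S. Gao, F. Knoll, Optimal bounds for Johnson–Lindenstrauss transformations, J. Mach. Learn. Res. 19 (2018).

[5] S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures Algorithms 22 (2003) 60–65.

[6] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[7] M. Elad, B. Matalon, M. Zibulevsky, Coordinate and subspace optimization methods for linear least squares with non-quadratic regularization, Appl. Comput. Harmon. Anal. 23 (2007) 346–367.

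[8] E.N.W. Epperly, D. Kressner, Y. Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157, 2026.

[9] D. Halikias, M.E. Hochstenbach, A. Townsend, Transpose-free linear algebra, arXiv:2606.01335, 2026.

[10] W.B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984) 189–206.

[11] K.G. Larsen, J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, in: IEEE Symposium on Foundations of Computer Science, 2017.

[12] C. Liaw, A. Mehta, G. Velegkas, F. Zhou, Sketching language models for context attribution, arXiv:2611.17313, 2026.

[13] R.A. Meyer, C. Musco, C. Musco, D.P. Woodruff, Hutch++: Optimal stochastic trace estimation, in: Symposium on Simplicity in Algorithms, 2021.

[14] M. Molinaro, D.P. Woodruff, G. Yaroslavtsev, Beating the direct sum theorem in communication complexity with implications for sketching, in: ACM–SIAM Symposium on Discrete Algorithms, 2013.

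[15] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, in: ACM Symposium on Theory of Computing, 2018.

[16] A. Sobczyk, M. Luisier, Approximate Euclidean lengths and distances beyond Johnson–Lindenstrauss, in: Advances in Neural Information Processing Systems, 2022.
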